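# Learning curves for continual learning with noisy labels: A universal floor at twice the Bayes error

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized model can fit the noisy labels of one task and still predict almost optimally. We show that this benign overfitting does not survive continual learning. For sequential training in the neural tangent kernel (NTK) regime on i.i.d. tasks, the long-run test error is at least $2\sigma^2$, twice the Bayes error, for every kernel, input distribution and task size. The constant is sharp. We then prove a general law for arbitrary task streams and for every update rule driven by the current residuals:
$$L_{\rm test}\ \ge\ \frac{2\sigma^2}{1+\sqrt{L_{\rm train}}/\sigma}-\sigma^2\Delta_K .$$
The remainder $\Delta_K$ is explicit and vanishes on long streams under mild growth conditions. The law covers quadratic regularization, gradient projection, adaptive optimizers and replay trained to zero loss. For the ReLU NTK, replaying a vanishing fraction of the data leaves the floor in place. Finally, the floor persists outside the kernel regime. With Gaussian inputs and large tasks, it holds for every smooth mirror geometry of polynomial growth, including diagonal linear networks at any initialization scale. All the lower bounds are obtained by running the training backward in time.

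## 1 Introduction

Neural networks are commonly trained until they fit their data exactly. For a single task, the theory of benign overfitting explains why this can be harmless: label noise is stored in many directions that barely affect prediction (Bartlett et al., 2020). In continual learning, the fitted model initializes the next task. It passes on the stored noise together with what it has learned about the target.

Karakida & Akaho (2022) studied this process in the NTK regime with the replica method. For equal task sizes and a common target, they found that the noise-free error decreases from task to task, which they called self-knowledge transfer. With noisy labels, their learning curve has an extra term $R_n\sigma^2$ that converges to a positive constant. Their experiments also show that noise suppresses the improvement. They left the evaluation of regularization, projection and replay methods to future work.

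This raises a basic question. On one task, a suitable architecture and data distribution make the noise term arbitrarily small. Can an architecture, an implicit bias or a continual learning method keep it small over a long stream while still fitting each task?

We give a negative answer with a universal constant. First, the noise term of sequential training satisfies $\lim_n R_n\ge1$, without any assumption on the kernel spectrum or the input distribution. At every finite time, $R_n$ is at least the fraction of a typical target that has been learned (Section 4). Second, we prove a trade-off between training and test error for all residual-driven learners on arbitrary streams. It implies that any fixed amount of overfitting has a fixed cost, and that replay does not lower the floor. We also show that discarding most of each fit avoids the floor (Section 5). Finally, we prove the same floor for non-Euclidean implicit biases (Section 6).

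The value $2\sigma^2$ is the limiting squared error of the one-nearest-neighbor rule (cf. Cover & Hart, 1967). In the long run, these learners handle noise no better than a rule that copies a single noisy label.

## 2 Related work

**Method of analysis.** Our main argument reconstructs the training history from a coarse description of the final model. Reversing an algorithm in order to count information is the idea of entropy compression (Moser, 2009). Conservation of entropy under causal feedback underlies information-theoretic forms of Bode's integral (Martins & Dahleh, 2008). Our remainder involves the information gain of Srinivas et al. (2010). Section 6 compares forward and reversed trajectories as in fluctuation theorems (Crooks, 1999).

**Continual learning.** The NTK formulation is due to Bennani et al. (2020) and Doan et al. (2021). Distribution-free results mainly concern noise-free tasks (Evron et al., 2022; Dereziński & Dong, 2026). The closest rigorous results with noise are exact formulas for isotropic data. For standard Gaussian inputs in dimension $D$ and tasks of size $N$, Lin et al. (2023) obtained
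$$R_n=\frac{D}{D-N-1}\Big(1-(1-N/D)^n\Big),$$
which exhibits the floor in that model. Karpel et al. (2026) extended the calculation to L2 regularization with i.i.d. features, and showed that strong regularization suppresses the noise term.

In signal processing, the same recursions are called normalized LMS and affine projection filters. Their steady-state errors have been computed from an energy identity combined with independence approximations (Yousef & Sayed, 2001; Shin & Sayed, 2004). The equality case $N=1$ of our Theorem 1 is an instance of that identity. We are not aware of an earlier lower bound of this kind that is uniform over kernels, distributions and update rules.

**Benign overfitting.** Single-task interpolation can be consistent under a Euclidean bias (Bartlett et al., 2020) or an $\ell_1$ bias (Wang et al., 2022). Known inconsistency results use Sobolev structure in fixed dimension and give constants that depend on the setting (Rakhlin & Zhai, 2019; Haas et al., 2023; Karhadkar et al., 2026). Ghosh & Belkin (2023) proved a train–test trade-off for linear predictors that weakens as the model grows. Our floor comes from the sequential form of training. Model size affects when it is reached, but not its height.

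## 3 Preliminaries

### 3.1 Neural tangent kernel regime

A network in the NTK regime is a linear model $f(x)=f_0(x)+\theta^\top\psi(x)$ with kernel $\Theta(x,x')=\psi(x)^\top\psi(x')$ (Jacot et al., 2018). The features lie in a separable Hilbert space of dimension $P\le\infty$, and $\theta_0=0$.

Task $n$ consists of $N_n\ge1$ inputs $X_n$ and labels
$$y_n=\bar f_n(X_n)+\varepsilon_n\qquad(n=1,\dots,K).$$
The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The targets $\bar f_n$ are arbitrary. We write $X$ for the list of all inputs and $T=\sum_nN_n$ for its length.

The *design* consists of the inputs, the targets, $f_0$ and the learner's internal randomness. It is independent of the noise. We write $\langle\cdot\rangle$ and ${\rm Cov}$ for the mean and covariance over the noise at fixed design, and $\mathbb E$ for the average over everything. For learners that are linear in the labels, our results need only centered, uncorrelated noise of variance $\sigma^2$.

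**Sequential training.** When $\Theta(X_n):=\Theta(X_n,X_n)$ is invertible, gradient descent to zero loss gives
$$f_n=f_{n-1}+\Theta(\cdot,X_n)\Theta(X_n)^{-1}r_n,\qquad r_n:=y_n-f_{n-1}(X_n).\tag{1}$$
Let $\Psi_n$ be the feature matrix of $X_n$, and put $\Psi_n^+=\Psi_n^\top\Theta(X_n)^{-1}$. Then $\Pi_n=\Psi_n^+\Psi_n$ is the orthogonal projection onto the features of task $n$. We set $Q_n=I-\Pi_n$ and $M_n=Q_n\cdots Q_1$, with $M_0=I$.

### 3.2 Learning curves

We measure the error on each task just before and just after it is learned:
$$L_{\rm test}=\frac1T\sum_{n=1}^K\big\langle\|y_n-f_{n-1}(X_n)\|^2\big\rangle,\qquad L_{\rm train}=\frac1T\sum_{n=1}^K\big\langle\|y_n-f_n(X_n)\|^2\big\rangle .$$
The Bayes error is $\sigma^2$. For i.i.d. tasks of size $N$ with a common target $\bar f$, the generalization error is
$$E_n=\frac1N\,\mathbb E\|\bar f(X_{n+1})-f_n(X_{n+1})\|^2,$$
and $\mathbb EL_{\rm test}=\sigma^2+\frac1K\sum_{n=0}^{K-1}E_n$.

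For the learner (1), $E_n$ equals its noise-free value plus $R_n\sigma^2$. The coefficient $R_n$ does not depend on the targets, so the same term enters forward and backward transfer between different targets.

## 4 Learning curves of sequential training

Define
$$u_n=\frac1N\,\mathbb E\|\Pi_{n+1}M_n\|_F^2 .$$
This is a normalized noise-free learning curve. Indeed, if $\bar f-f_0$ is a centered Gaussian process with covariance $\Theta$ and there is no noise, then $u_n=\frac1N\mathbb E\,r_{n+1}^\top\Theta(X_{n+1})^{-1}r_{n+1}$. Since $u_0=1$, we read $1-u_n$ as the fraction of the target that has been learned.

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. $N$-tuples of inputs with $\Theta(X_1)$ almost surely invertible. Let $\pi_i$ be the eigenvalues of $\mathbb E\Pi_1$, which sum to $N$. For sequential training, $R_n$ is non-decreasing and*
$$R_n\ \ge\ 1-u_n,\qquad u_n\le\frac1N\sum_i\min\Big\{4\pi_i,\frac1{n+1}\Big\}\longrightarrow0 .\tag{2}$$
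*In particular, $\lim_nR_n\ge1$. If the eigenvalues of $\Theta(X_1)$ almost surely lie in a fixed interval $[\lambda,\chi\lambda]$, then also $R_n\le\frac12(\chi+\chi^{-1})(1-u_n)$.*

The proof is in Section A. The inputs within a task may be dependent, so each task may have its own randomly drawn input distribution.

**Transfer and noise.** Inequality (2) ties self-knowledge transfer to the accumulation of noise. When the noise-free curve has fallen by 90%, the noise term is at least $0.9\sigma^2$. A small single-task coefficient $R_1$ gives no protection against this.

**Sharpness.** For $N=1$ and $\Theta(x,x)=1$, we have $R_n=1-u_n$ exactly. For any $N$, the bound is nearly attained when the features within a task are nearly orthonormal.

## 5 Learning curves of general update rules

We now allow arbitrary designs. Call a learner *residual-driven* if
$$f_n=f_{n-1}+G_n(r_n),\tag{3}$$
where $G_n$ is a measurable map from residual vectors to functions. It may be nonlinear and may depend on the whole design.

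For a linearized network, this class contains any gradient-based optimizer applied to any loss of the residuals, provided that its state is reset between tasks and there is no weight decay. Examples are SGD and Adam, with or without early stopping. It also contains quadratic penalties centered at $\theta_{n-1}$, orthogonal gradient projection and parameter freezing, when the penalty, subspace or mask is computed from the inputs.

Define
$$\Delta_K=\inf_{\delta>0}\Big\{\delta+\frac1T\log\det\Big(I+\frac{{\rm Cov}\,f_K(X)}{\delta\sigma^2}\Big)\Big\}.\tag{4}$$
This quantity is small when the final model can be described accurately with little information per sample.

**Theorem 2.** *For every design and every residual-driven learner,*
$$\frac{L_{\rm test}}{\sigma^2}\ \ge\ \frac{2}{1+t}-\Delta_K,\qquad t:=\frac{\sqrt{L_{\rm train}}}{\sigma}.\tag{5}$$

Suppose that $\Delta_K\to0$. Exact fitting then forces $L_{\rm test}\ge(2-o(1))\sigma^2$. Conversely, $L_{\rm test}\to\sigma^2$ forces $L_{\rm train}\ge(1-o(1))\sigma^2$. A consistent learner of this type cannot fit any fixed fraction of the noise.

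The theorem rests on the following lemma, in which $\mathcal I$ denotes mutual information at fixed design. Both are proved in Section B.

**Lemma 3.** *Consider any learner for which $f_n$ depends only on the design and $\varepsilon_1,\dots,\varepsilon_n$. Let $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^T$ be centered and independent of the noise, with covariance at most $\delta\sigma^2I$. Let $S$ be a random variable such that each $f_n(X_n)+\xi_n$ is a function of $(S,r_{n+1},\dots,r_K)$. Then*
$$\frac{L_{\rm test}}{\sigma^2}\ \ge\ \frac2{1+t}-\delta-\frac{2\,\mathcal I(\varepsilon;S)}{T}.$$

To see the idea, suppose that every task is fitted exactly. Given the final model and the earlier test predictions, one can undo the updates one at a time and read off every noisy label. If the final model holds only a small share of this information, the test predictions must hold the rest. They must therefore fluctuate as much as the noise.

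### 5.1 Vanishing of the remainder

Let $\Gamma(\lambda)=\frac1T\log\det(I+\Theta(X)/\lambda)$.

**Proposition 4.** *Let $f_K=f_0+\theta_K^\top\psi$.*

*(i) If $P<\infty$ and $V={\rm tr\,Cov}f_K(X)/(T\sigma^2)$, then*
$$\Delta_K\le\frac PT\Big(1+\log\big(1+T^2V/P^2\big)\Big).$$

*(ii) For any $P\le\infty$ and $\lambda>0$, with $B=\langle\|\theta_K-\langle\theta_K\rangle\|^2\rangle/(T\sigma^2)$,*
$$\Delta_K\le\Gamma(\lambda)+2\sqrt{\lambda B}.$$
*If $\Theta$ is continuous on a compact input space, then $\Gamma(\lambda)\to0$ as $T\to\infty$, uniformly in the inputs. Hence $\Delta_K\to0$ whenever $B$ stays bounded.*

By (i), a model with finitely many parameters has $\Delta_K\to0$ whenever the variance of its predictions grows subexponentially in $T$. By (ii), at infinite width it suffices that the squared weight norm grows at most linearly.

For example, suppose that task $n$ is solved with the penalty $\lambda_n\|\theta-\theta_{n-1}\|^2$. Put $y_n'=y_n-f_0(X_n)$. The optimality condition is $\lambda_n(\theta_n-\theta_{n-1})=\Psi_n^\top(y_n'-\Psi_n\theta_n)$, so
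$$\|\theta_n\|^2-\|\theta_{n-1}\|^2\le2\theta_n^\top(\theta_n-\theta_{n-1})\le\frac{\|y_n'\|^2}{2\lambda_n}.$$
Thus $B$ is bounded when the functions $\bar f_n-f_0$ are uniformly bounded and $\inf_n\lambda_n>0$. This holds for any inputs and any task sizes.

### 5.2 Replay

Consider training to zero loss on $\tilde X_n$, the union of $X_n$ and a buffer. The buffer is a subset of $\tilde X_{n-1}$, stored with its original labels, and $\tilde X_0=\emptyset$. The update is (1) with $\tilde X_n$ in place of $X_n$. Since $f_{n-1}$ already fits the buffer, the residuals there vanish. This learner is therefore residual-driven.

**Theorem 5.** *Let all inputs be i.i.d. Suppose that $|\tilde X_n|\le m$ and that the buffer indices are chosen independently of the inputs and labels.*

*(i) Let $\Theta$ be continuous on a compact input space, with $\mathbb E|\log\det\Theta(x_1,\dots,x_m)|<\infty$. Then, for fixed $m$,*
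$$\liminf_{K\to\infty}\mathbb EL_{\rm test}\ge2\sigma^2 .$$

*(ii) Let the inputs have a bounded density on $\mathbb S^d$, $d\ge2$. Let $\Theta$ have the same reproducing kernel Hilbert space (RKHS) as the Laplace kernel $e^{-\|x-x'\|}$. Then, for all $m$ and $T$,*
$$\mathbb EL_{\rm test}\ \ge\ \sigma^2\Big(2-C\,(m/T)^{1/(3d+1)}\Big),$$
*where $C$ depends only on $\Theta$, $d$ and the density bound.*

The proof is in Section C. Sliding windows, reservoir sampling and fixed random coresets are all allowed. The kernel condition in (ii) holds for the NTK of fully connected ReLU networks of any depth with trainable biases initialized at zero (Geifman et al., 2020; Chen & Xu, 2021). For these networks, going below the floor by a fixed margin requires training on a fixed fraction of the whole stream at once.

### 5.3 Going below the floor

An update of the form (3) can be undone once its residual is known. A learner can escape the floor by discarding information instead.

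**Discarding the fit.** Keep a second model $g_n$, with $g_0=f_0$. Obtain $f_n$ by applying (1) to $g_{n-1}$, and set
$$g_n=(1-\eta)g_{n-1}+\eta f_n,\qquad0<\eta\le1 .$$
This is the update of Nichol et al. (2018). The deployed model $f_n$ fits every task exactly.

**Proposition 6.** *Let the tasks be i.i.d. with a common target such that $\bar f-f_0$ lies in the RKHS. Assume $\Theta(x,x)\le1$ and $\Theta(X_n)\succeq\lambda I$ with $\lambda>0$. Put $c=\eta/((2-\eta)\lambda)$. Then the generalization errors of $g_n$ and $f_n$ have upper limits at most $c\sigma^2$ and $(R_1+c)\sigma^2$, respectively.*

For small $\eta$, the single-task noise level is recovered. Hence the floor is not a consequence of exact fitting alone, and assumption (3) cannot simply be dropped. The slow model $g_n$ is itself residual-driven. It shows that the bound on the excess error $L_{\rm test}-\sigma^2$ in (5) is tight up to a factor $4/3$ for $0\le t<1$ (Section D).

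**Shrinking the weights.** Suppose that the model is multiplied by $\beta\in(0,1)$ before each task, as in Ash & Adams (2020), and that residuals are measured after shrinking. Then (5) holds on every window of $K$ consecutive tasks with remainder $\beta^{-2K}\Delta_K$ (Section B.2). Shrinking cannot help if it is negligible over windows long enough to make $\Delta_K$ small.

## 6 Learning curves beyond the NTK regime

When features are learned, the update depends on the current weights and is no longer residual-driven. We study this situation for predictors $f(x)=w^\top x$, $w\in\mathbb R^D$, whose training has a mirror geometry:
$$w_n=\operatorname*{argmin}_{w:\,X_nw=y_n}\ \big\{\varphi(w)-\nabla\varphi(w_{n-1})^\top w\big\}.\tag{6}$$
This is the result of running mirror descent to zero loss (Gunasekar et al., 2018). We call $\varphi$ *admissible* if it is $C^2$ with positive definite Hessian, $\nabla\varphi$ maps onto $\mathbb R^D$, and $\|\nabla\varphi(w)\|+\|\nabla^2\varphi(w)^{-1}\|$ grows at most polynomially in $\|w\|$.

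The standard example is the diagonal linear network $w=w_+^{\odot2}-w_-^{\odot2}$. Gradient flow conserves the products $w_{+,i}w_{-,i}=\alpha_i^2>0$. Training to zero loss gives (6) with $\partial_i\varphi(w)={\rm arsinh}(w_i/2\alpha_i^2)$, which is admissible. As $\alpha$ decreases, the network moves from the kernel regime to the rich regime, where its bias approaches the $\ell_1$ norm (Woodworth et al., 2020).

**Theorem 7.** *Let the inputs be i.i.d. $\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$. Let $y_n=X_n\bar w+\varepsilon_n$ and $N_n=N\le D$. Let $w_0$ be independent of the data, with a bounded, compactly supported density. For every admissible $\varphi$,*
$$\liminf_{K\to\infty}\frac1K\sum_{n=0}^KE_n\ \ge\ \sigma^2\,(8N^5D)^{-2/N}.$$

The proof is in Section E. When $N\to\infty$ with $\log D=o(N)$, the right-hand side tends to $\sigma^2$. The test error is then again at least $(2-o(1))\sigma^2$. The bound is uniform in $\varphi$, so it holds even for an implicit bias designed with knowledge of $\bar w$ and $\Sigma$.

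## 7 Discussion

On a single task, the cost of fitting noise depends delicately on the kernel spectrum and the implicit bias. Over a long stream, a common lower bound appears. Changing the kernel, the mirror geometry or the replay buffer may delay the floor, but does not lower it in the settings above. What helps is to stop fitting the noise, or to remove the fit before the next task. In this sense forgetting can be necessary for generalization.

The results have limits. Theorems 2, 5 and 7 bound averages over the stream, whereas Theorem 1 holds at each task. The floor may be approached slowly when the effective dimension is large, and we do not claim that the exponent in Theorem 5(ii) is optimal. We have not treated cross-entropy training, label-dependent buffer selection or general nonlinear networks. For the last of these, Section E suggests the quantity to study: the rate at which training contracts volume in parameter space.

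# Supplementary Materials

## A Proof of Theorem 1

### A.1 Time reversal

The noise part $\vartheta_n=\theta_n-\langle\theta_n\rangle$ obeys $\vartheta_n=Q_n\vartheta_{n-1}+\Psi_n^+\varepsilon_n$. Fix $n$ and write $A_k=Q_n\cdots Q_{k+1}$, with $A_n=I$. Independence of the noise gives
$$R_n=\frac1N\sum_{k=1}^n\mathbb E\|\Psi_{n+1}A_k\Psi_k^+\|_F^2 .\tag{S.1}$$
Each term depends only on $n-k$, so $R_n$ is non-decreasing. Since $A_k\Pi_kA_k^\top=A_kA_k^\top-A_{k-1}A_{k-1}^\top$, we also have
$$\sum_{k=1}^nA_k\Pi_kA_k^\top=I-M_nM_n^\top .\tag{S.2}$$

Diagonalize $\Psi_k^\top\Psi_k=\sum_{j=1}^N\lambda_{k,j}v_{k,j}v_{k,j}^\top$. Then
$$\|\Psi_{n+1}A_k\Psi_k^+\|_F^2=\sum_{i,j}\frac{\lambda_{n+1,i}}{\lambda_{k,j}}\,\big(v_{n+1,i}^\top A_kv_{k,j}\big)^2 .$$
Reverse the order of tasks $k,\dots,n+1$. This preserves their joint law, exchanges the two end tasks and replaces $A_k$ by $A_k^\top$. After exchanging $i$ and $j$, the squared inner products are unchanged and each eigenvalue ratio $x$ becomes $1/x$.

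Under the expectation, we may therefore replace $x$ by $\frac12(x+1/x)\ge1$. Using (S.2),
$$R_n\ge\frac1N\sum_{k=1}^n\mathbb E\|\Pi_{n+1}A_k\Pi_k\|_F^2=\frac1N\,\mathbb E\,{\rm tr}\big[\Pi_{n+1}(I-M_nM_n^\top)\big]=1-u_n .$$
If $x\in[\chi^{-1},\chi]$, then $\frac12(x+1/x)\le\frac12(\chi+\chi^{-1})$. This gives the upper bound.

### A.2 Decay of $u_n$

Removing the rightmost factor $Q_1$ cannot decrease a Frobenius norm, so $u_{n+1}\le u_n$. For a unit vector $e$, let
$$s(e)=\sum_{k=0}^n\|\Pi_{k+1}M_ke\|^2=1-\|M_{n+1}e\|^2\le1 .$$
The vectors $h_k=M_ke-e$ satisfy $h_0=0$ and $h_{k+1}=Q_{k+1}h_k-\Pi_{k+1}e$. Hence
$$\|h_{k+1}\|^2=\|h_k\|^2-\|\Pi_{k+1}h_k\|^2+\|\Pi_{k+1}e\|^2 .$$
Summing gives $\sum_k\|\Pi_{k+1}h_k\|^2\le\sum_k\|\Pi_{k+1}e\|^2$, and so $s(e)\le4\sum_k\|\Pi_{k+1}e\|^2$. This is the inequality of Gao (2015).

Now sum over an orthonormal eigenbasis $(e_i)$ of $\mathbb E\Pi_1$:
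$$(n+1)Nu_n\le N\sum_{k=0}^nu_k=\sum_i\mathbb E\,s(e_i)\le\sum_i\min\{1,4(n+1)\pi_i\}.$$
This is the bound in (2). It tends to zero by dominated convergence, since $\sum_i\pi_i=N$. ∎

## B General update rules

### B.1 Proof of Lemma 3

Fix the design. We may assume that $L_{\rm test}$, $L_{\rm train}$ and $\mathcal I:=\mathcal I(\varepsilon;S)$ are finite. Put
$$a_n=f_{n-1}(X_n)-\bar f_n(X_n),\qquad b_n=f_n(X_n)-\bar f_n(X_n).$$
Then $r_n=\varepsilon_n-a_n$, and $a_n$ depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$. In particular,
$$L_{\rm test}=(1+R)\sigma^2,\qquad R:=\frac{1}{T\sigma^2}\sum_n\langle\|a_n\|^2\rangle .$$

The map $\varepsilon\mapsto r$ is a triangular shear. It is a bijection and preserves Lebesgue measure. The differential entropy of $r$ is therefore $h(r)=\frac T2\log(2\pi e\sigma^2)$, and $\mathcal I(r;S)=\mathcal I$.

Let $v=1/(1+t)$ and $\omega=1-v=vt$. Apply the chain rule in reverse order. Since $b_n+\xi_n$ is a function of $(S,r_{n+1},\dots,r_K)$,
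$$
\begin{aligned}
\frac T2\log(2\pi e\sigma^2)-\mathcal I
&=\sum_nh(r_n\mid S,r_{n+1},\dots,r_K)\\
&\le\sum_nh\big(r_n-v(b_n+\xi_n)\big)\\
&\le\frac T2\log\Big(2\pi e\Big[\frac1T\sum_n\langle\|r_n-vb_n\|^2\rangle+\delta\sigma^2\Big]\Big).
\end{aligned}
$$
The last line uses the Gaussian maximum-entropy bound, concavity of the logarithm, independence of $\xi$ and $v\le1$.

Decompose
$$r_n-vb_n=(\omega\varepsilon_n-a_n)+v(\varepsilon_n-b_n).$$
Over the whole stream, the first term has root mean square $\sigma\sqrt{\omega^2+R}$ per sample. The second has root mean square $v\sigma t=\sigma\omega$. The triangle inequality gives
$$1-\frac{2\mathcal I}T\le e^{-2\mathcal I/T}\le\big(\sqrt{\omega^2+R}+\omega\big)^2+\delta .\tag{S.3}$$

The claim to be proved is $R\ge1-2\omega-\delta-2\mathcal I/T$. It is immediate if $R\ge1-2\omega$. Otherwise $\sqrt{\omega^2+R}\le1-\omega$, so the square in (S.3) equals
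$$R+2\omega^2+2\omega\sqrt{\omega^2+R}\le R+2\omega .$$
The claim then follows from (S.3). ∎

### B.2 Proof of Theorem 2

Take $\xi\sim\mathcal N(0,\delta\sigma^2I)$ and $S=f_K(X)+\xi$. Write $S_n$ for the block of $S$ belonging to task $n$. By (3),
$$f_n(X_n)+\xi_n=S_n-\sum_{k>n}G_k(r_k)(X_n),$$
so Lemma 3 applies. The maximum-entropy bound gives
$$\mathcal I(\varepsilon;S)=h(S)-h(\xi)\le\frac12\log\det\Big(I+\frac{{\rm Cov}f_K(X)}{\delta\sigma^2}\Big).$$
Optimizing over $\delta$ proves (5). ∎

With shrinking, the update is $f_n=\beta f_{n-1}+G_n(r_n)$, where $r_n=y_n-\beta f_{n-1}(X_n)$. Lemma 3 is unchanged, because the prediction still depends only on earlier noise. Undoing the updates now yields $f_n(X_n)+\beta^{n-K}\xi_n$, which replaces $\delta$ by $\beta^{-2K}\delta$ in the lemma. For a later window of tasks, include the earlier noise in the design.

### B.3 Proof of Proposition 4

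(i) The covariance in (4) has rank at most $P$ and trace $TV\sigma^2$. By concavity, the log-determinant is at most $P\log(1+TV/(P\delta))$. Take $\delta=P/T$.

(ii) For positive semi-definite matrices $A$ and $A'$, expansion in exterior powers gives
$$\det(I+AA')=\sum_k{\rm tr}(\wedge^kA\,\wedge^kA')\le\sum_k{\rm tr}(\wedge^kA)\,{\rm tr}(\wedge^kA')\le\det(I+A)\det(I+A').$$
Let $\Psi$ be the feature matrix of $X$. Let $\Omega$ be the compression of ${\rm Cov}(\theta_K)/\sigma^2$ to the span of its rows, so that ${\rm Cov}f_K(X)=\sigma^2\Psi\Omega\Psi^\top$. Taking $A=\Psi^\top\Psi/\lambda$ and $A'=\lambda\Omega/\delta$ on this span gives
$$\Delta_K\le\delta+\Gamma(\lambda)+\frac1T\log\det\Big(I+\frac\lambda\delta\Omega\Big).\tag{S.4}$$
The last term is at most $\lambda B/\delta$. Optimizing over $\delta$ proves the inequality.

For a continuous kernel on a compact space, the features form a compact set. Given $\epsilon>0$, they lie within squared distance $\epsilon$ of a subspace of some finite dimension $j$. So $\Theta(X)$ is a sum of two positive semi-definite matrices, one of rank at most $j$ and one of trace at most $T\epsilon$. With $\kappa=\max_x\Theta(x,x)$,
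$$\Gamma(\lambda)\le\frac jT\log\Big(1+\frac{T\kappa}\lambda\Big)+\frac\epsilon\lambda .$$
Let $T\to\infty$ and then $\epsilon\to0$. For bounded $B$, letting $\lambda\to0$ afterward gives $\Delta_K\to0$. ∎

## C Proof of Theorem 5

Here $t=0$, so by Theorem 2 it suffices to bound $\mathbb E\Delta_K$. Condition on the buffer indices. Each $\tilde X_n$ is then an i.i.d. sample of fixed size. Tildes denote quantities associated with $\tilde X_n$. The noise part of the weights obeys
$$\vartheta_n=\tilde Q_n\vartheta_{n-1}+\tilde\Psi_n^+\tilde\varepsilon_n .\tag{S.5}$$

### C.1 Bounded buffers

Put $\zeta_n=\Theta(\tilde X_n)^{-1/2}\tilde\varepsilon_n$. By (S.5), $\vartheta_K=U\zeta$, where $U$ has blocks
$$U_n=\tilde Q_K\cdots\tilde Q_{n+1}\tilde\Psi_n^\top\Theta(\tilde X_n)^{-1/2}.$$
Identity (S.2), applied to the projections $\tilde\Pi_n$, gives $UU^\top\preceq I$.

The matrix $\Omega'={\rm Cov}(\zeta)/\sigma^2$ has diagonal blocks $\Theta(\tilde X_n)^{-1}$, and $\Omega=U\Omega'U^\top$. Since $U$ is a contraction, Fischer's determinant inequality gives, for $s>0$,
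$$\log\det(I+s\Omega)\le\log\det(I+s\Omega')\le\sum_n\log\det\big(I+s\,\Theta(\tilde X_n)^{-1}\big).$$

Let $\mu$ be the smallest eigenvalue of the Gram matrix of $m$ i.i.d. inputs. By eigenvalue interlacing, $K\le T$ and (S.4),
$$\mathbb E\Delta_K\le\delta+\mathbb E\Gamma(\lambda)+m\,\mathbb E\log\Big(1+\frac{\lambda}{\delta\mu}\Big).$$
The last expectation is finite, because $\mu\ge\det\Theta(x_1,\dots,x_m)/(m\kappa)^{m-1}$. Let $K\to\infty$, then $\lambda\to0$ by dominated convergence, and finally $\delta\to0$. This proves (i).

### C.2 Growing buffers

Below, $c$ and $C$ are positive constants depending only on $\Theta$, $d$ and the density bound. By Aronszajn's inclusion theorem, equality of the RKHSs means that every Gram matrix of $\Theta$ lies between constant multiples of the Laplace Gram matrix. In particular,
$$\|\psi(x)-\psi(x')\|^2\le C\|x-x'\|.\tag{S.6}$$

**Information gain.** Cover $\mathbb S^d$ by $j$ balls of radius $Cj^{-1/d}$, and project onto the features of their centers. By (S.6), the eigenvalues of $\Theta(X)$ beyond the $j$-th sum to at most $CTj^{-1/d}$. By monotonicity of the eigenvalues, the $j$-th one is at most $CTj^{-1-1/d}$. Comparison with an integral gives
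$$\Gamma(\lambda)\le\frac CT\Big(\frac T\lambda\Big)^{d/(d+1)}.\tag{S.7}$$

**A lower bound on Gram matrices.** Let $x_1,\dots,x_k$ be distinct, with $k\ge2$. Let $\varrho_i\le2$ be the distance from $x_i$ to its nearest neighbor. Estimates in terms of these distances go back to Rakhlin & Zhai (2019). We need
$$\Theta(x_1,\dots,x_k)\succeq c\,{\rm diag}(\varrho).\tag{S.8}$$

Take a smooth positive definite function $g$ on $\mathbb R^{d+1}$, supported in the open unit ball, with $g(0)=1$. The Fourier transform of $k_0(x)=\int_0^2g(x/s)\,ds$ is
$$\int_0^2s^{d+1}\hat g(s\omega)\,ds\le C(1+\|\omega\|^2)^{-(d+2)/2}.$$
The right-hand side is proportional to the transform of the Laplace kernel. So Gram matrices of $\Theta$ dominate a constant multiple of those of $k_0$.

For fixed $s$, the positive semi-definite matrix $[g((x_i-x_j)/s)]_{ij}$ has no off-diagonal entries in any row with $\varrho_i\ge s$. It therefore dominates ${\rm diag}(\mathbf 1\{\varrho_i\ge s\})$. Integrating over $s$ proves (S.8).

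**The cost of one more sample.** For $k$ i.i.d. inputs, $\Pr(\varrho_i<s)\le Cks^d$. Since $d\ge2$, integration gives $\mathbb E\varrho_i^{-1}\le Ck^{1/d}$. By (S.8),
$$\tau(k):=\mathbb E\,{\rm tr}\,\Theta(x_1,\dots,x_k)^{-1}<\infty .$$

Let $A=\Theta(x_1,\dots,x_k)^{-1}$. By block inversion, deleting $x_i$ lowers the trace of the inverse by $\|Ae_i\|^2/A_{ii}$. Moreover, $1/A_{ii}$ is the squared distance from $\psi(x_i)$ to the span of the other features. By (S.6), it is at most $C\varrho_i$. Using (S.8) twice,
$$\sum_i\frac{\|Ae_i\|^2}{A_{ii}}\le C\,{\rm tr}\big(A\,{\rm diag}(\varrho)A\big)\le C\,{\rm tr}A\le C\sum_i\varrho_i^{-1}.$$
Taking expectations and dividing by $k$ gives
$$\tau(k)-\tau(k-1)\le Ck^{1/d}.\tag{S.9}$$
With $\tau(0)=0$, this also holds for $k=1$, since $\Theta(x,x)\ge c$.

**Growth of the weights.** Let $X_n^b$ be the buffer at task $n$, with noise $\varepsilon_n^b$. The function $\vartheta_{n-1}^\top\psi$ takes the values $\varepsilon_n^b$ on the buffer. Hence
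$$\|\tilde\Pi_n\vartheta_{n-1}\|^2\ge\varepsilon_n^{b\top}\Theta(X_n^b)^{-1}\varepsilon_n^b .$$
The two terms of (S.5) are orthogonal, so
$$\|\vartheta_n\|^2-\|\vartheta_{n-1}\|^2\le\tilde\varepsilon_n^\top\Theta(\tilde X_n)^{-1}\tilde\varepsilon_n-\varepsilon_n^{b\top}\Theta(X_n^b)^{-1}\varepsilon_n^b .$$
By (S.9), the right-hand side has mean at most $C\sigma^2N_nm^{1/d}$. Summing over $n$ gives $\mathbb EB\le Cm^{1/d}$.

**Conclusion.** Apply Proposition 4(ii) and (S.7) with $\lambda=xT^{-1/d}$:
$$\mathbb E\Delta_K\le Cx^{-d/(d+1)}+Cx^{1/2}(m/T)^{1/(2d)}.$$
For $x=(T/m)^{(d+1)/(d(3d+1))}$, both terms are of order $(m/T)^{1/(3d+1)}$. ∎

## D Proof of Proposition 6

The weight error of $g_n$ obeys $e_n=(I-\eta\Pi_n)e_{n-1}+\eta\Psi_n^+\varepsilon_n$. We have
$$(I-\eta\Pi_n)^2=I-\eta(2-\eta)\Pi_n,\qquad\Psi_n^+\Psi_n^{+\top}\preceq\Pi_n/\lambda .$$
Induction gives ${\rm Cov}(e_n)\preceq c\sigma^2I$. Since $\|\psi(x)\|\le1$, the variance of $g_n(x)$ is at most $c\sigma^2$.

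The mean $\mu_n=\langle e_n\rangle$ satisfies
$$\|\mu_n\|^2=\|\mu_{n-1}\|^2-\eta(2-\eta)\|\Pi_n\mu_{n-1}\|^2 .$$
So $\mathbb E\|\Pi_n\mu_{n-1}\|^2$ is summable and tends to zero. Because $\Psi_n^\top\Psi_n\preceq N\Pi_n$, this quantity bounds the squared bias of $g_{n-1}$.

The weight error of $f_n$ is $Q_ne_{n-1}+\Psi_n^+\varepsilon_n$. Its mean is $\mu_{n-1}-\Pi_n\mu_{n-1}$, so its bias also tends to zero. Its two independent noise terms contribute at most $c\sigma^2$ and exactly $R_1\sigma^2$. ∎

**Tightness of (5).** Take $N=1$ and $\Theta(x,x)=1$, so that $c=\eta/(2-\eta)$. For the learner $g_n$, we have $\mathbb EL_{\rm test}\le(1+c+o(1))\sigma^2$ and $L_{\rm train}=(1-\eta)^2L_{\rm test}$. Its limiting training error is therefore at most $t^2\sigma^2$, where $t=(1-c)/\sqrt{1+c}$ ranges over $[0,1)$. With $s=\sqrt{1+c}\in(1,\sqrt2]$,
$$\frac{c}{2/(1+t)-1}=\frac{(s+1)^2(2-s)}{s+2}\le\frac43 .$$

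## E Proof of Theorem 7

### E.1 Notation

Replacing $w$ by $\Sigma^{1/2}w$ preserves all assumptions, so we take $\Sigma=I$. Then $E_n=\mathbb E\|w_n-\bar w\|^2$. Let $W=(\nabla\varphi)^{-1}$, $H(z)=\nabla W(z)\succ0$ and $z_n=\nabla\varphi(w_n)$. Define
$$J(z;X)=\det\big(XH(z)X^\top\big),\qquad\bar J(z)=\mathbb E_G\,J(z;G),$$
where, in this section, $X$ denotes an $N\times D$ matrix and $G$ is a standard Gaussian one.

The optimality conditions of (6) are
$$z_n=z_{n-1}+X_n^\top\nu_n,\qquad X_nW(z_n)=y_n,\qquad\nu_n\in\mathbb R^N .$$
For $X$ of full row rank, the map $\nu\mapsto XW(z+X^\top\nu)$ has a positive definite derivative, so it is injective. Since $\nabla\varphi$ is onto, each function $\varphi(w)-z^\top w$ is convex with a unique minimizer, and hence coercive. So (6) has a solution for every label vector, and the map is also onto. It is thus a $C^1$ diffeomorphism of $\mathbb R^N$ with Jacobian $J(z+X^\top\nu;X)$.

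### E.2 Jacobians before and after training

**Gaussian determinants.** Let $G$ be a $k\times D$ standard Gaussian matrix, let $A\succeq0$ have rank at least $k$, and put $Z=\det(GAG^\top)$. Apply the Cauchy–Binet formula in an eigenbasis of $A$. It shows that $\mathbb EZ=k!\,e_k(A)$, where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. It also shows that $Z/\mathbb EZ$ is a convex combination of normalized squared Gaussian determinants. Each of these has the law of $\prod_{j=1}^k(\chi_j^2/j)$, with independent factors.

Use concavity of the logarithm with $\mathbb E\log(\chi_j^2/j)\ge-2/j$, and convexity of the square with $\mathbb E(\chi_j^2/j)^2=1+2/j$. We obtain
$$\mathbb E\log\frac Z{\mathbb EZ}\ge-\sum_{j=1}^k\frac2j,\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac{(k+1)(k+2)}2 .\tag{S.10}$$

**Lemma 8.** *For every $n\ge1$,*
$$\mathbb E\log\frac{J(z_{n-1};X_n)}{\bar J(z_{n-1})}\ge-2-2\log N,\qquad\mathbb E\,\frac{J(z_n;X_n)}{\bar J(z_n)}\le N^3D .$$

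*Proof.* The first bound follows from (S.10), because $X_n$ is independent of $z_{n-1}$.

For the second, we must handle the dependence of $z_n$ on $X_n$. Condition on $z_{n-1}=z$. By Section E.1, the joint density of $(X_n,\nu_n)$ at $(X,\nu)$ is proportional to
$$\exp\Big(-\frac{\|X\|_F^2}2-\frac{\|Xe\|^2}{2\sigma^2}\Big)\det(XHX^\top),\tag{S.11}$$
where $e=W(z+X^\top\nu)-\bar w$ and $H=H(z+X^\top\nu)$.

Condition further on $\nu$, which is nonzero almost surely. Multiply $X$ on the left by an orthogonal matrix with first row $\nu^\top/\|\nu\|$. Call the first row of the result $x^\top$ and the remaining $N-1$ rows $Y$. Then $z_n=z+\|\nu\|x$, so $e$ and $H$ are fixed once we also condition on $x$.

By (S.11), the conditional law of $Y$ is a Gaussian law reweighted by $Z=\det(XHX^\top)$. The Gaussian law has independent rows with covariance
$$\Lambda=(I+ee^\top/\sigma^2)^{-1}\preceq I .$$
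Write $\mathbb E'$ for its expectation. The Schur complement formula gives
$$Z=(x^\top Hx)\det(YH_xY^\top),\qquad H_x=H-\frac{Hxx^\top H}{x^\top Hx}\succeq0 .$$
Here $H_x$ has rank $D-1\ge N-1$. By (S.10) with $k=N-1$,
$$\mathbb E[Z\mid z,\nu,x]=\frac{\mathbb E'Z^2}{\mathbb E'Z}\le\frac{N(N+1)}2\,\mathbb E'Z .$$

The eigenvalues of $\Lambda^{1/2}H_x\Lambda^{1/2}$ are those of $H_x^{1/2}\Lambda H_x^{1/2}\preceq H_x$. Hence $\mathbb E'Z\le F(x)$, where $F(x)$ is the mean of $Z$ for standard Gaussian $Y$.

With $H$ held fixed, $F$ is a non-negative quadratic form in the first row. Its trace is its mean at a standard Gaussian vector, which equals $\bar J(z_n)$. Therefore
$$F(x)\le\|x\|^2\bar J(z_n).$$
Finally, $\mathbb E\|x\|^2\le\mathbb E\|X_n\|_F^2=ND$ and $N(N+1)/2\le N^2$. This proves the second bound. ∎

### E.3 Comparison with reversed training

Let $s=\frac1K\sum_{n=0}^KE_n>0$. If $s\ge\sigma^2$, the desired bound holds for this $K$. So assume $s<\sigma^2$, which implies $E_K\le K\sigma^2$.

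Write $\gamma_s$ for the density of $\mathcal N(0,sI_N)$ and $p_0$ for the density of $z_0$. Given the inputs, the trajectory $(z_0,\nu_1,\dots,\nu_K)$ has density
$$p=p_0(z_0)\prod_{n=1}^K\gamma_{\sigma^2}(\varepsilon_n)\,J(z_n;X_n),\qquad\varepsilon_n=X_n(w_n-\bar w).$$

Now define a reversed process on the same inputs. Draw $z_K$ from the density $q_0(z)\propto(1+\|z\|)^{-D-1}$. For $n=K,\dots,1$, obtain $z_{n-1}$ by training $z_n$ on $X_n$ with target $\bar w$ and fresh label noise of variance $s$. Its multiplier at that step is $-\nu_n$. The map $(z_0,\nu)\mapsto(z_K,\nu)$ preserves volume. In the same coordinates, the reversed process therefore has density
$$q=q_0(z_K)\prod_{n=1}^K\gamma_s(a_n)\,J(z_{n-1};X_n),\qquad a_n=X_n(w_{n-1}-\bar w).$$

Under the true process, Jensen's inequality gives $\mathbb E\log(q/p)\le0$. We split $\log(q/p)$ into three parts. Each has an integrable negative part, so their expectations may be added.

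*Gaussian factors.* We have $\sum_n\mathbb E\|a_n\|^2=N\sum_{n<K}E_n\le KNs$. Thus
$$\mathbb E\sum_n\log\frac{\gamma_s(a_n)}{\gamma_{\sigma^2}(\varepsilon_n)}\ge-\frac{KN}2\log\frac s{\sigma^2}.$$

*Jacobians.* Lemma 8 and Jensen's inequality give
$$\mathbb E\sum_n\Big[\log\frac{J(z_{n-1};X_n)}{\bar J(z_{n-1})}-\log\frac{J(z_n;X_n)}{\bar J(z_n)}\Big]\ge-K\log(8N^5D).$$

*Boundary terms.* The factors $\bar J$ telescope, leaving
$$\log\frac{\bar J(z_0)}{p_0(z_0)}+\log\frac{q_0(z_K)}{\bar J(z_K)} .$$
The first term is bounded below, because $p_0$ is bounded and compactly supported and $\bar J$ is positive and continuous. By admissibility, the second is at least $-C-C\log(1+\|w_K-\bar w\|^2)$, with $C$ independent of $K$. Its mean is at least $-C-C\log(1+K\sigma^2)$.

Adding the three parts yields
$$\frac{KN}2\log\frac s{\sigma^2}\ \ge\ -K\log(8N^5D)-O(\log K).$$
Dividing by $KN/2$ and letting $K\to\infty$ proves the theorem. ∎
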